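# Linear coupling and critical gain growth in learning nonlinear leader dynamics over undirected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning-based distributed observer of Wang, Meng, Zhang and Lewis handles a leader with an unbounded Jacobian by means of a nonlinear coupling gain, which has exponent $2d-2$ for a polynomial leader of degree $d$. This paper determines how much of that gain is needed when the follower graph is undirected and the leader's trajectory is bounded. If the regressor is persistently exciting, or satisfies a weaker balance condition, the observer converges globally with linear coupling, for every locally Lipschitz regressor. The condition holds automatically when there is one parameter. With no excitation assumption, a gain of exponent $q$ works for all polynomial leaders of degree $d\ge2$ if and only if $q>d-2$. Necessity is proved by an explicit conservative leader for which some solution of the observer has unbounded bursts.

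## 1. Introduction

In a knowledge-based leader-following network, the followers must reproduce the motion of a leader whose parameters none of them knows (Wang and Slotine, 2006). Adaptive distributed observers achieve this for linear leaders (Wang and Huang, 2019; Wang, Zhang and Chen, 2020). Nonlinear leaders are harder. A follower that cannot measure the leader's state evaluates the regressor at its own estimate, and the mismatch may grow much faster than the estimation error.

One remedy is to restrict the leader. Global results for linear coupling usually assume a global Lipschitz, quadratic or contraction condition (Wang and Slotine, 2006; Zhou, Lu and Lü, 2006; DeLellis, di Bernardo and Russo, 2011). Recent adaptive estimators in other settings also use global incremental bounds for their global conclusions (Wafi and Siami, 2026; Taghavifar and Delgado Aguilar, 2026).

The other remedy is to change the coupling. For a single drive–response pair, Lin and Ma (2007) modified the adaptive scheme to cover a class of polynomial systems. Lin (2008) observed that the degree of the nonlinearity limits what adaptive-gain feedback can do. For networks, Dong and Chen (2021) used a nonlinear gain to observe a known leader. The closest work is Wang, Meng, Zhang and Lewis (2024), who combine gradient learning, adaptive coupling strengths and nonlinear gain functions $\rho_i$. They obtain global convergence when $\rho_i$ is built from the growth of the leader's vector field, and parameter convergence under persistent excitation.

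We ask whether those gain functions are needed. The question is prompted by the learning law, which itself feeds the regressor back into the observer. We find that this feedback rules out finite escape, and that with excitation it replaces the nonlinear gain altogether.

For undirected follower graphs and bounded leader trajectories, the contributions are as follows.

1. Under a condition weaker than persistent excitation, the observer is globally convergent for every locally Lipschitz regressor and all $\rho_i\ge1$, including $\rho_i\equiv1$ (Theorem 1). No growth condition is imposed.
2. Every known locally Lipschitz leader has a globally convergent, fully distributed observer with linear coupling, with no excitation assumption (Corollary 1). It suffices to learn one redundant scalar.
3. Without excitation, the critical exponent of $\rho_i$ for polynomial leaders of degree $d\ge2$ is $d-2$. Every larger exponent works, and the critical one can fail (Theorems 2 and 3).

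Section 2 states the problem. Section 3 proves the convergence results, and Section 4 applies them to known leaders. Section 5 constructs the divergent solutions, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\mathrm{col}$ stacks its arguments. We write $[X,Y]=XY-YX$, $e_2=\mathrm{col}(0,1)$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

Nodes $1,\dots,N$ are the followers and node $N+1$ is the leader. Follower $i$ receives information from the nodes in $\bar{\mathcal N}_i$. Throughout, the graph is fixed, the links among followers are undirected, and every follower is reachable from the leader. Removing the leader's row and column from the Laplacian then leaves a symmetric positive definite matrix $H$ (see Wang et al., 2024, Section 2.1).

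### 2.2. Problem formulation

The leader is
$$\dot v=p(v,\omega)=\phi(v)\omega, \tag{1}$$
where $\omega\in\mathbb R^l$ is unknown and $\phi:\mathbb R^m\to\mathbb R^{m\times l}$ is known and locally Lipschitz. We fix a solution $v$ that is bounded on $[0,\infty)$, and put $\Phi(t)=\phi(v(t))$.

The observer of Wang et al. (2024) is
$$
\begin{aligned}
\dot{\hat v}_i&=\phi(\hat v_i)\hat\omega_i+\hat\kappa_i\rho_i(z_i)z_i, &
\dot{\hat\omega}_i&=\mu\phi^T(\hat v_i)z_i,\\
\dot{\hat\kappa}_i&=\rho_i(z_i)\|z_i\|^2, &
z_i&=\sum\nolimits_{j\in\bar{\mathcal N}_i}(\hat v_j-\hat v_i),
\end{aligned}\tag{2}
$$
for $i=1,\dots,N$. Here $\hat v_{N+1}=v$, $\mu>0$, and each $\rho_i:\mathbb R^m\to[1,\infty)$ is locally Lipschitz. By *linear coupling* we mean $\rho_i\equiv1$, with $\hat\kappa_i$ still adaptive.

**Definition 1.** The observer (2) is *globally convergent* if, for every initial condition, its solution exists and is bounded on $[0,\infty)$, and
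$$\hat v_i(t)-v(t)\to0,\qquad \Phi(t)(\hat\omega_i(t)-\omega)\to0,\qquad i=1,\dots,N.$$

**Problem 1.** Determine how fast the functions $\rho_i$ must grow for (2) to be globally convergent.

For a bounded interval $\mathcal I\subset[0,\infty)$, let $G(\mathcal I)=\int_{\mathcal I}\Phi^T\Phi\,dt$. Recall that $\Phi^T$ is *persistently exciting* if there are $T_0,\epsilon>0$ with $G([t,t+T_0])\ge\epsilon I_l$ for all large $t$.

**Definition 2.** The regressor $\Phi$ is *balanced* if there is $c>0$ such that, for every bounded interval $\mathcal I\subset[0,\infty)$,
$$\int_{\mathcal I}\|\Phi\|^2dt\le c\,\big(1+\lambda_{\min}(G(\mathcal I))\big). \tag{3}$$

**Remark 1.** This is a time-uniform variant of the condition-number assumptions used in recursive identification (Chen and Guo, 1991). It holds in each of the following cases.

- (a) $\Phi^T$ is persistently exciting. The left side of (3) grows at most linearly in the length of $\mathcal I$, and $1+\lambda_{\min}(G(\mathcal I))$ at least linearly.
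- (b) $l=1$. Then $c=1$ works.
- (c) $\Phi$ is square integrable.

We use Barbalat's lemma in the following form.

**Lemma 1** (Slotine and Li, 1991). *If a differentiable function has a finite limit as $t\to\infty$ and its derivative is uniformly continuous, then the derivative tends to zero.*

## 3. Learning-based distributed observer analysis

In this section, $C$ denotes positive constants that depend only on $H,\phi,\omega,\mu,\rho_i$ and the trajectory $v$. They do not depend on the solution of (2).

### 3.1. Error dynamics

Let $\tilde v_i=\hat v_i-v$ and $\tilde\omega_i=\hat\omega_i-\omega$, and let $\tilde v,\tilde\omega,z$ be the stacked vectors. Then $z=-(H\otimes I_m)\tilde v$. Define
$$
\begin{aligned}
Q&=\tfrac12\tilde v^T(H\otimes I_m)\tilde v, &
V&=Q+\tfrac1{2\mu}\|\tilde\omega\|^2,\\
U&=Q+\sum\nolimits_i\big(\tfrac1{2\mu}\|\hat\omega_i\|^2+\tfrac12\hat\kappa_i^2\big), &
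\Lambda&=\tfrac1\mu\sum\nolimits_i\omega^T\hat\omega_i,\\
\sigma&=\sum\nolimits_i z_i^T\Phi\omega, &
\Delta&=\sum\nolimits_i z_i^T[p(v,\omega)-p(\hat v_i,\omega)].
\end{aligned}
$$
The quantities $Q$, $\|\tilde v\|^2$ and $\|z\|^2$ are comparable up to constants. Since $H$ is symmetric, $\dot Q=-z^T\dot{\tilde v}$. Hence
$$\dot Q=\sigma-\sum\nolimits_i z_i^T\phi(\hat v_i)\hat\omega_i-\sum\nolimits_i\hat\kappa_i\rho_i\|z_i\|^2, \tag{4}$$
$$\dot V=\Delta-\sum\nolimits_i\hat\kappa_i\rho_i\|z_i\|^2,\qquad \dot U=\sigma,\qquad \dot\Lambda=\sigma-\Delta. \tag{5}$$

The usual analysis is based on $V$ and chooses $\rho_i$ to dominate $\Delta$. The function $U$ measures the parameter estimates from the origin instead of from $\omega$, and its derivative does not contain $\phi(\hat v_i)$.

Put $D(\mathcal I)=\int_{\mathcal I}\|z\|^2dt$. If $U\le R^2$ on $[0,T]$, then $\rho_i\ge1$ gives
$$D([0,T])\le\sum\nolimits_i\big(\hat\kappa_i(T)-\hat\kappa_i(0)\big)\le CR. \tag{6}$$

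**Lemma 2.** *Every solution of (2) exists on $[0,\infty)$. If $U$ is bounded along it, then $z\in L^2$, $\tilde v\to0$ and $\Phi\tilde\omega_i\to0$.*

*Proof:* By (5), $\dot U\le C\|z\|\le C\sqrt U$, so the solution is bounded on bounded intervals.

If $U$ is bounded, then $z\in L^2$ by (6), and all states and their derivatives are bounded. Lemma 1, applied to $\int_0^t\|z\|^2$, gives $z\to0$ and hence $\tilde v\to0$. The derivative $\dot{\tilde v}$ is a locally Lipschitz function of the states, so it is uniformly continuous in time. By Lemma 1 it tends to zero. Finally,
$$\dot{\tilde v}_i=\Phi\tilde\omega_i+u_i,\qquad u_i=[\phi(\hat v_i)-\Phi]\hat\omega_i+\hat\kappa_i\rho_iz_i, \tag{7}$$
and $u_i\to0$. Thus $\Phi\tilde\omega_i\to0$. □

### 3.2. Convergence analysis for balanced regressors

Suppose that (3) holds. Call a compact interval $\mathcal I$ a *window* if $\int_{\mathcal I}\|\Phi\|^2dt=2c$. Every window satisfies $G(\mathcal I)\ge I_l$. Its length is at least $1/C$, because $\Phi$ is bounded.

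**Lemma 3.** *Let $\Phi$ be balanced. There is a constant $C_1\ge1$ with the following property. If $\mathcal I$ is a window, $R\ge1$, $U\le R^2$ on $\mathcal I$ and $R\,D(\mathcal I)\le1/C_1$, then for all $t\in\mathcal I$,*
$$Q(t)\le\tfrac12,\qquad \|\tilde\omega(t)\|\le C_1\Big(\max_{\mathcal I}\|\tilde v\|+R\sqrt{D(\mathcal I)}\Big). \tag{8}$$

*Proof:* Write $\mathcal I=[t_1,t_2]$ and $D=D(\mathcal I)\le1$.

Where $Q\le1$, the vectors $\hat v_i$ and $z_i$ lie in a fixed compact set. There (4) gives $|\dot Q|\le CR$, and so $|\frac d{dt}Q^2|\le CR\|z\|^2$. The total variation of $\min\{Q,1\}^2$ on $\mathcal I$ is therefore at most $CRD$. The lower bound on the length of $\mathcal I$ gives $\min_{\mathcal I}Q\le CD$. Hence $\min\{Q,1\}^2\le CRD$ on $\mathcal I$, which proves $Q\le1/2$ if $C_1$ is large.

Local Lipschitz continuity of $\phi$ now yields, almost everywhere on $\mathcal I$,
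$$\|u_i\|\le CR\|z\|,\qquad \|\dot{\tilde\omega}_i\|\le C(\|\Phi\|+\|z\|)\|z\|,\qquad \|\dot\Phi\|\le C\|\dot v\|\le C\|\Phi\|.$$
By the Cauchy–Schwarz inequality, $\int_{\mathcal I}\|\Phi\|\|z\|\le\sqrt{2cD}$. In particular, $\tilde\omega_i$ varies by at most $C\sqrt D$ on $\mathcal I$.

Multiply (7) by $\Phi^T$ and integrate by parts. For $t\in\mathcal I$,
$$G(\mathcal I)\tilde\omega_i(t)=\big[\Phi^T\tilde v_i\big]_{t_1}^{t_2}-\int_{\mathcal I}\big(\dot\Phi^T\tilde v_i+\Phi^Tu_i\big)ds+\int_{\mathcal I}\Phi^T\Phi\,\big(\tilde\omega_i(t)-\tilde\omega_i(s)\big)ds.$$
The three terms are bounded by $C\max_{\mathcal I}\|\tilde v\|$, $CR\sqrt D$ and $C\sqrt D$, respectively. Since $G(\mathcal I)\ge I_l$, (8) follows. □

**Theorem 1.** *Consider (1) and (2) under the assumptions of Section 2, and let $\Phi$ be balanced. Then (2) is globally convergent for every $\mu>0$ and all locally Lipschitz $\rho_i\ge1$, in particular for $\rho_i\equiv1$. If moreover $\Phi\notin L^2$, then $\hat\omega_i(t)\to\omega$ for all $i$. Both conclusions hold if $\Phi^T$ is persistently exciting.*

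*Proof:* **1) Joining the two energy functions.** Let $P\ge2$ be a constant to be chosen, and put
$$\Theta=Q^2+V/P^2 .$$
Constants $C_P$ may depend also on $P$ and on the initial gains $\hat\kappa_i(0)$.

On the set $\{\Theta\le2\}$, both $\tilde v$ and $\tilde\omega$ are bounded. So on this set $|\Delta|\le C\|z\|^2$ and $|\Lambda|\le B$ for some $B=B(P)$. Since $\hat\kappa_i\ge\hat\kappa_i(0)$, equations (4) and (5) give the one-sided bounds $\dot Q\le C_P$ and $\dot V\le C_P\|z\|^2$ there. Consequently
$$\dot\Theta=2Q\dot Q+\dot V/P^2\le C_P\|z\|^2\qquad\text{whenever }\Theta\le2 .$$

Take a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$W=U-\chi(\Theta)(\Lambda+B).$$
Then $|W-U|\le2B$. The factor $-\chi'(\Theta)(\Lambda+B)$ is nonnegative and bounded, and it vanishes for $\Theta\ge2$. By (5),
$$\dot W=(1-\chi)\sigma+\chi\Delta-\chi'(\Theta)(\Lambda+B)\dot\Theta\le(1-\chi)|\sigma|+C_P\|z\|^2. \tag{9}$$

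**2) Windows on which $\Theta$ exceeds $1$.** Fix $T>0$ and let
$$R=\max\Big\{P^2,\ \max_{[0,T]}\sqrt U\Big\}.$$
Let $\mathcal I\subset[0,T]$ be a window containing a time at which $\Theta>1$. We claim that, if $P$ exceeds a constant of type $C$, then
$$\sqrt{D(\mathcal I)}\ge\frac{P}{CR}. \tag{10}$$

If $R\,D(\mathcal I)>1/C_1$, this follows from $R\ge P^2$. Otherwise Lemma 3 applies. At the time in question $Q\le1/2$, so $V>3P^2/4$ and $\|\tilde\omega\|>\sqrt\mu\,P$. Then (8) gives $\sqrt\mu\,P\le C+C_1R\sqrt{D(\mathcal I)}$, which proves (10).

**3) Boundedness.** For $t\le T$, divide $[0,t]$ into consecutive windows and one remaining interval on which $\int\|\Phi\|^2<2c$. On each piece $\mathcal I$,
$$\int_{\mathcal I}|\sigma|\le C\int_{\mathcal I}\|\Phi\|\|z\|\le C\sqrt{D(\mathcal I)}.$$
A window on which $\Theta\le1$ throughout contributes nothing to $\int(1-\chi)|\sigma|$. By (10), any other window contributes at most $C(R/P)D(\mathcal I)$. By (6), the remaining interval contributes at most $C\sqrt R\le CR$. Integrating (9) and using (6) again, we obtain
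$$U(t)\le U(0)+2B+C_PR+\frac{C}{P}R^2,\qquad 0\le t\le T .$$

The last constant $C$ does not depend on $P$. Fix $P$ so large that (10) holds and $C/P\le1/2$. Then either $R=P^2$ or $R^2/2\le U(0)+2B+C_PR$. In both cases $R$ is bounded independently of $T$, and Lemma 2 gives global convergence.

**4) Parameter convergence.** If $\Phi\notin L^2$, then $[0,\infty)$ is a union of consecutive windows $\mathcal I_n$. By Lemma 2, $D(\mathcal I_n)\to0$ and $\max_{\mathcal I_n}\|\tilde v\|\to0$. Lemma 3, applied with a fixed $R$, gives $\tilde\omega\to0$. Finally, a persistently exciting regressor is balanced and is not square integrable. □

### 3.3. Convergence analysis without excitation

Let $\bar p(s)=\max_{\|x\|\le s}\|p(x,\omega)\|$.

**Theorem 2.** *Consider (1) and (2) under the assumptions of Section 2. Suppose that, for every $\lambda>0$ and every $i$,*
$$\lim_{\|x\|\to\infty}\frac{\bar p(\lambda\|x\|)}{\|x\|^2\rho_i(x)}=0. \tag{11}$$
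*Then (2) is globally convergent. In particular, if $p(\cdot,\omega)$ is a polynomial of degree at most $d$, it suffices that $\rho_i(x)/\|x\|^{d-2}\to\infty$ as $\|x\|\to\infty$.*

*Proof:* Let $\varepsilon>0$. At a given time, put $s=\max_i\|z_i\|=\|z_j\|$. There is a constant $\lambda$ such that $\|v\|$ and all $\|\hat v_i\|$ are at most $\lambda s$ whenever $s\ge1$. By (11), there is $s_\varepsilon\ge1$ such that
$$\Delta\le2Ns\,\bar p(\lambda s)\le\varepsilon s^3\rho_j(z_j)\qquad\text{for }s\ge s_\varepsilon .$$
For $s\le s_\varepsilon$, local Lipschitz continuity gives $\Delta\le C_\varepsilon s^2$. In both cases, (5) yields
$$\frac d{dt}(U-\Lambda)=\Delta\le(C_\varepsilon+\varepsilon\|z\|)\sum\nolimits_i\dot{\hat\kappa}_i .$$

Let $R=\max\{1,\max_{[0,T]}\sqrt U\}$. On $[0,T]$, both $|\Lambda|$ and $\|z\|$ are at most $CR$. Integrating and using (6), we get
$$U(t)\le U(0)+C(1+C_\varepsilon)R+C\varepsilon R^2,\qquad 0\le t\le T .$$
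Choose $\varepsilon$ with $C\varepsilon\le1/2$. Then $R$ is bounded independently of $T$, and Lemma 2 applies. □

## 4. An application to distributed observation of a known nonlinear leader

A known leader $\dot v=f(v)$ has the form (1) with $\phi=f$, $l=1$ and $\omega=1$. Theorem 1 and Remark 1(b) give the following result.

**Corollary 1.** *Let $f$ be locally Lipschitz, let $v$ be a bounded solution of $\dot v=f(v)$ on $[0,\infty)$, and let the graph be as in Section 2.1. For every $\mu>0$, every solution of*
$$\dot{\hat v}_i=\hat\omega_if(\hat v_i)+\hat\kappa_iz_i,\qquad \dot{\hat\omega}_i=\mu f^T(\hat v_i)z_i,\qquad \dot{\hat\kappa}_i=\|z_i\|^2 \tag{12}$$
*is bounded and satisfies $\hat v_i-v\to0$.*

This design uses no bound on $f$, on its Jacobian, on $v$ or on the spectrum of $H$. The scalar $\hat\omega_i$ cannot be replaced by its known value.

**Example 1.** Let $N=1$ and $f(v)=Jv+(\|v\|^2-1)(\|v\|^2-4)v$, with the leader on the stable limit cycle $\|v\|=1$. By Corollary 1, (12) is globally convergent.

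Now freeze $\hat\omega_1$ at $1$ and put $s=\|\hat v_1\|$. In the region $s\ge3$, $0\le\hat\kappa_1\le s$, we have
$$\dot s\ge s(s^2-1)(s^2-4)-\hat\kappa_1(s+1)\ge9s(s+1)>(s+1)^2\ge\dot{\hat\kappa}_1 .$$
The region is therefore forward invariant, and every solution starting in it escapes in finite time.

## 5. A divergence example

We now show that Theorem 1 fails without a condition on $\Phi$, and that the ratio in (11) cannot merely be bounded.

**Theorem 3.** *Let $d\ge2$ be an integer, $\mu>0$ and $c_0\ge1$. There is a leader (1), with $m=18$, $l=4$ and $\phi$ a polynomial of degree $d$ vanishing at the origin, that has the following properties.*

1. *The leader conserves a positive definite quadratic form, so all its trajectories are bounded.*
2. *For $N=1$ and every locally Lipschitz $\rho_1$ with $1\le\rho_1(z)\le c_0(1+\|z\|)^{d-2}$, some solution of (1) and (2) satisfies*
$$\limsup_{t\to\infty}\frac{\|\hat v_1(t)-v(t)\|}{\log t}\ge\frac14 .$$

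Theorems 2 and 3 together answer Problem 1 for polynomial leaders.

**Corollary 2.** *Let $d\ge2$ be an integer, $q\ge0$ and $\rho_i(z)=(1+\|z\|^2)^{q/2}$. The observer (2) is globally convergent for all graphs as in Section 2.1, all polynomial leaders of degree at most $d$ in any dimension, and all their bounded trajectories, if and only if $q>d-2$.*

The rest of this section proves Theorem 3. The substitution $(\phi,\omega,\hat\omega_1)\mapsto(\phi/\sqrt\mu,\sqrt\mu\,\omega,\sqrt\mu\,\hat\omega_1)$ turns an example with learning rate $1$ into one with rate $\mu$. So we take $\mu=1$, and we drop the follower index. The system is autonomous, so we may start at any time $t_0$.

### 5.1. The leader system

The state consists of $\xi,w,x\in\mathbb R^2$ and $\Pi,Y,Z\in\mathbb R^{2\times2}$, where the matrices are regarded as vectors with the Frobenius inner product. The parameter is $\omega=\mathrm{col}(\omega_1,\omega_2,\nu)$, with $\nu\in\mathbb R^2$. Put
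$$A=300\cdot3^{d-1}c_0,\qquad \eta=-\xi_2/2,\qquad h=\mathrm{col}(h_1,h_2)=A\big(\Pi+(\operatorname{tr}Y)^{d-2}Y\big)e_2 .$$
The leader is
$$
\begin{aligned}
\dot\xi&=\omega_1(1-\xi_1)J\xi, & \dot x&=(\nu^TJw)Jx,\\
\dot w&=\omega_1\eta Jw, & \dot Y&=\omega_1\eta[J,Y]+(\nu^Th)Y+\omega_2h_2Z,\\
\dot\Pi&=\omega_1\eta[J,\Pi], & \dot Z&=\omega_1\eta[J,Z]-\omega_2h_2(2Y+Z),
\end{aligned}\tag{13}
$$
with true values $\omega_1=\omega_2=1$ and $\nu=e_2$. For these values,
$$\dot Y=\eta[J,Y]+h_2(Y+Z),\qquad \tfrac d{dt}(Y+Z)=\eta[J,Y+Z]-h_2Y .$$
Every matrix $X$ is orthogonal to $[J,X]$. Hence the sum of the squared Euclidean norms of $\xi,w,x,\Pi,Y$ and $Y+Z$ is conserved. This proves part 1.

Let $\theta=\frac12\log(1+t^2)$. We use the trajectory
$$\xi=\frac{\mathrm{col}(t^2-1,\,-2t)}{t^2+1},\quad w=\mathrm{col}(\cos\theta,\sin\theta),\quad \Pi=ww^T,\quad Y=Z=0,$$
where $x$ is a solution of $\dot x=(\cos\theta)Jx$ with $\|x\|=1$. Along it, $\eta=\dot\theta=t/(1+t^2)$.

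### 5.2. Reduced error dynamics

Identify the $x$-plane with $\mathbb C$. We look for a solution of (2) of the form
$$
\begin{gathered}
(\hat\xi,\hat w,\hat\Pi,\hat Z)=(\xi,w,\Pi,0),\qquad \hat x=x(1+\zeta),\qquad \hat Y=y\Pi,\\
\hat\omega_1=1,\qquad\hat\omega_2=0,\qquad \hat\nu=aw+(\cos\theta+\beta)Jw,\qquad\hat\kappa=k,
\end{gathered}
$$
with $\zeta=\zeta_1+\mathrm i\zeta_2$. Then $\|z\|^2=|\zeta|^2+y^2$. At the observer's state, $h=g(y)(\sin\theta)w$, where
$$g(y)=A(1+y^{d-1}).$$

Only the $x$ and $Y$ components of $z$ can be nonzero. The equations for $\hat\omega_1$ and $\hat\omega_2$ hold because $\hat Y\perp[J,\hat Y]$ and $\hat Z=0$. Those for $\hat\xi,\hat w,\hat\Pi,\hat Z$ hold by inspection. The remaining learning law is $\dot{\hat\nu}=-\zeta_2Jw-y^2h$. With $\rho=\rho_1(z)$ and $K=k\rho$, system (2) thus reduces to
$$
\begin{aligned}
\dot\zeta&=\mathrm i\beta(1+\zeta)-K\zeta, & \dot\beta&=-\zeta_2+\eta(\sin\theta-a),\\
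\dot y&=(a\,g(y)\sin\theta-K)y, & \dot a&=-g(y)y^2\sin\theta+\eta(\cos\theta+\beta),\\
\dot k&=\rho\,(|\zeta|^2+y^2).
\end{aligned}\tag{14}
$$
Solutions of (14) exist for all $t\ge t_0$ by Lemma 2, and the inequality $y>0$ is preserved.

For $y>0$, define $r$, $R$ and $L$ by
$$r^2=a^2+y^2,\qquad R^2=r^2+k^2,\qquad y=r/\cosh L,\qquad a=-r\tanh L,$$
with $r,R>0$. Differentiating $R^2$ and $\sinh L=-a/y$ gives
$$R\dot R=\eta a(\cos\theta+\beta)+K|\zeta|^2, \tag{15}$$
$$\dot L=r\,g(y)\sin\theta-Ka/r-\eta(\cos\theta+\beta)/r. \tag{16}$$

**Remark 2.** The mechanism is as follows. The $x$-equation reveals only the component of $\nu$ along $Jw$. As $w$ turns ever more slowly, $\hat\nu$ is carried around the true value with almost no loss. Once per half turn, a burst in $y$ reverses the sign of $a$, which nearly preserves the distance from $\hat\nu$ to the origin. Alternating between these two centers increases $R$.

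### 5.3. Instability analysis

*Proof of Theorem 3, part 2:* Let $S(\theta)=(\sin\theta-\cos\theta)/2$. Take $t_0$ large, put $\theta_0=\theta(t_0)$, and prescribe at $t_0$
$$\zeta=0,\quad\beta=0,\quad k=1,\quad R=\theta_0,\quad L=A\theta_0t_0S(\theta_0).$$
Let $[t_0,t_1)$ be the maximal interval on which
$$|\zeta|<1/2,\qquad \theta/4<R<2\theta,\qquad k<R/10. \tag{17}$$
We improve each of these bounds on that interval. Below, $C$ depends only on $d$ and $c_0$, and $o(1)$ tends to zero as $t_0\to\infty$, uniformly on $[t_0,t_1)$.

From (17) and the choice of $A$,
$$r\ge0.99R,\qquad 1\le K\le C\theta^{d-1},\qquad (1+y)\rho\le c_0(2+y)^{d-1}\le g(y)/300. \tag{18}$$

**1) The variables $\zeta$ and $\beta$.** Put $\gamma=t^{-1/8}$, $X=|\zeta|^2+\beta^2$ and $F=X-\gamma\beta\zeta_2$, so that $X/2\le F\le2X$. Let $b=\eta(\sin\theta-a)$, which satisfies $|b|\le3\theta/t$. By (14),
$$\dot F=-2K|\zeta|^2+\gamma\zeta_2^2-\gamma(1+\zeta_1)\beta^2+(\gamma K-\dot\gamma)\beta\zeta_2+b(2\beta-\gamma\zeta_2).$$
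The fourth term is at most $\gamma\beta^2/4+4\gamma K^2|\zeta|^2$, and $\gamma K^2=o(1)$. Therefore
$$\dot F\le-\frac\gamma4X+3|b|\sqrt X\le-\frac\gamma{16}F+162\,\theta^2t^{-15/8}.$$
If $F=t^{-3/2}$ and $t_0$ is large, the right side is less than $\frac d{dt}t^{-3/2}$. Since $F(t_0)=0$, it follows that
$$|\zeta|^2+\beta^2\le2t^{-3/2}. \tag{19}$$
In particular, $\int_{t_0}^t\rho|\zeta|^2=o(1)$. Equation (15) becomes
$$\frac{dR}{d\theta}=-\frac rR\tanh L\,\cos\theta+o(1). \tag{20}$$
Hence $|t\dot R|\le3/2$ and $R\le3\theta/2$.

**2) The timing of the bursts.** By (16)–(18),
$$\dot L=R\,g(y)(\sin\theta+\delta),\qquad|\delta|\le\tfrac1{100}+\tfrac1{3000}+o(1)\le\tfrac1{50}. \tag{21}$$
Since $S+S'=\sin\theta$ and $t\eta=1-1/(1+t^2)$, we have $|\frac d{dt}(RtS)-R\sin\theta|\le C$. Thus
$$\Big|\frac d{dt}(L-ARtS)\Big|\le\frac{AR}{50}+2ARy^{d-1}+C .$$

Integration by parts gives $\int_{t_0}^tR\le Rt+Ct$. Since $\int_{t_0}^ty^2\le k$, the Cauchy–Schwarz inequality gives
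$$\int_{t_0}^tRy^{d-1}\le(2\theta)^{d-1}\sqrt{tk}\le t .$$
The function $L-ARtS$ vanishes at $t_0$, so
$$\Big|\frac{L}{ARt}-S(\theta)\Big|\le\frac1{50}+\frac CR\le\frac1{40}. \tag{22}$$

**3) The gain.** Where $|\sin\theta|\le1/2$, we have $|S|>1/6$. There (22) gives $|L|\ge t$ and $y\le4\theta e^{-t}$. These times contribute $o(1)$ to $\int\rho y^2$.

On an interval where $|\sin\theta|\ge1/2$, (21) shows that $L$ is monotone and $|\dot L|\ge Rg(y)/3$. By (18),
$$\rho y^2\le\frac{y\,g(y)}{300}\le\frac{|\dot L|}{100\cosh L}.$$
Such an interval contributes at most $\pi/100$. At most $(\theta-\theta_0)/\pi+2\le\theta/\pi$ maximal intervals of this kind meet $[t_0,t]$. Together with step 1, this gives
$$k\le2+\theta/100\le\theta/50\le0.08R. \tag{23}$$

**4) Growth of $R$.** Where $|S|\ge1/20$, (22) gives $\tanh L=\operatorname{sgn}S+o(1)$. By (18) and (20),
$$\frac{dR}{d\theta}\ge\psi(\theta):=-\operatorname{sgn}(S)\cos\theta-2\cdot\mathbf 1_{\{|S|<1/20\}}-0.02 .$$
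The function $\psi$ is $\pi$-periodic, and $S=\sin(\theta-\pi/4)/\sqrt2$. Over one period, the first term integrates to $\sqrt2$, and the set $\{|S|<1/20\}$ has length $2\arcsin(\sqrt2/20)<0.15$. So
$$\int_0^\pi\psi\,d\theta>\sqrt2-0.3-0.02\pi>0.3\pi .$$
It follows that
$$R\ge\theta_0+0.3(\theta-\theta_0)-C\ge0.3\,\theta. \tag{24}$$

If $t_1$ were finite, then (19), (23), (24) and $R\le3\theta/2$ would make all the inequalities in (17) hold at $t_1$, contradicting maximality. Hence $t_1=\infty$.

By (22), $L$ changes sign at arbitrarily large times. At each of its zeros,
$$\|\hat v-v\|\ge y=r\ge0.99\cdot0.3\,\theta\ge\tfrac14\log t .\qquad\square$$

**Remark 3.** It is not enough to require (3) only on intervals that begin at the initial time. Take $\rho\equiv1$, delete $Z$ and $\omega_2$ from (13), and append an oscillator $\dot u=\omega_1Ju$ with $\|u\|=1$ and $\hat u=u$. The chosen leader trajectory remains bounded and (14) is unchanged, so the observer still diverges. The matrix $G([t_0,t])$ is now block diagonal. Its $\omega_1$ entry is at least $t-t_0$, and its $\nu$ block $\int Jw(Jw)^T$ has eigenvalues $\frac t2(1\pm1/\sqrt5)+o(t)$ as $t\to\infty$. Thus every parameter direction is excited at a linear cumulative rate.

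## 6. Conclusion

For undirected follower graphs and bounded leader trajectories, the need for nonlinear gain in the learning-based distributed observer depends on excitation. With a balanced regressor, and in particular a persistently exciting one, linear coupling gives global convergence however fast the regressor grows. With no excitation assumption, the critical gain exponent for polynomial leaders of degree $d\ge2$ is $d-2$.

The divergent solutions constructed here start from special initial conditions, and we do not claim that they fill an open set. The proof of Theorem 1 uses the symmetry of $H$ and, through (6), the adaptation of the coupling strengths. We leave open whether a large constant coupling strength gives global convergence under persistent excitation.
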